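# Offline Stochastic Shortest Path in Large State Spaces: Horizon-Free and Minimax Optimal at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study goal-oriented reinforcement learning from logged trajectories when the state and action spaces are too large for tabular methods. The dynamics are linear in $d$ features, which need only be known up to a finite class. From $n$ trajectories of arbitrary length we learn a policy with suboptimality

$$\widetilde O\Big(B_\star\sqrt{C^\star d/n}+J\,C^\star d/n\Big).$$

Here $C^\star$ is the single-policy concentrability, $B_\star$ bounds the optimal cost-to-go, and $J$ is the cost of a fallback controller. A lower bound matches both terms for every $n$. The guarantee does not involve the number of states, the number of actions, the smallest cost or a mixing time, and trajectory length enters only through a logarithm. The main tool is a coverage theorem for dependent data, proved by extending Foster's theorem on electrical networks to low-rank Markov chains. We also show that horizon-free guarantees are impossible under feature coverage alone, or without a rank bound. Our algorithms are statistically, but not computationally, efficient.

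## 1 Introduction

In a *stochastic shortest path* (SSP) problem, an agent pays costs until it reaches a goal. Episodes have no fixed length, and a bad policy may never stop. Yin, Chen, Wang and Wang (2022) began the study of the offline problem, where the learner sees only trajectories of a behavior policy. For $S$ states they obtained the leading term $B_\star\sqrt{SC^\star/n}$. Their guarantee starts once $n$ exceeds a polynomial in the hitting times, the inverse of the smallest cost, and the inverse of the smallest occupancy. They left three directions open: horizon-free bounds, linear MDPs, and weaker conditions such as negative costs.

Behind these lies one question.

> In a large state space, is learning to reach a goal from $n$ trajectories harder than solving a one-step problem from $n$ samples?

**Why is this difficult?** There are three obstacles.

1. Least squares makes an error at every step, and these errors add up along a long trajectory.
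2. Concentrability controls only *expected* visit counts. A behavior policy may enter a region very rarely and then stay for a long time. The region is then covered in expectation but absent from the data.
3. A natural policy class contains improper policies, whose value functions are infinite.

**Our contributions.** We answer the question for low-rank dynamics.

- **Learning** (Theorem 4.1). We obtain the bound in the abstract with no burn-in. Its leading term adapts to the variance of the optimal policy. Unknown features from a class $\Phi$ replace $d$ by $d+\log|\Phi|$. Costs may be negative if all policies are proper.
- **Evaluation** (Theorem 3.1). The same rate holds for evaluating every covered policy in a finite class.
- **Lower bounds** (Section 5). The learning rate is minimax optimal at every sample size, up to logarithms. Feature coverage cannot replace concentrability, and the rank cannot be dropped.
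- **Coverage** (Theorem 6.1). Under rank-$d$ dynamics, the data deliver a constant fraction of their expected coverage outside an exceptional set. Any policy with concentrability $C$ enters that set with probability $\widetilde O(Cd/n)$.

### 1.1 Related works

**Online SSP.** Tarbouriech et al. (2021) give horizon-free minimax regret for tabular SSP. Chen et al. (2023) show that efficient online policy identification is impossible in general, and restore it with a terminal action of cost $J$. Our fallback assumption generalizes theirs. Vial et al. (2022), Min et al. (2022) and Chen, Jain and Luo (2022) treat linear models. Dann et al. (2023) treat signed costs.

**Offline RL.** Rashidinejad et al. (2021) and Li et al. (2024) give tabular rates under single-policy concentrability. For linear and low-rank MDPs, the bounds of Jin et al. (2021), Zanette et al. (2021), Xie et al. (2021) and Uehara et al. (2022) lose polynomial factors in the horizon. Yin, Duan, Wang and Wang (2022) and Xiong et al. (2023) sharpen the linear rates for fixed horizons, under uniform feature coverage and after a burn-in.

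The closest horizon-free results concern episodes of fixed length. Ren et al. (2021) need anchor points and uniform coverage. Wang et al. (2025) pay for the log-size of a class of full transition models, which for linear MDPs grows with the number of states. With general function approximation, an extra horizon factor can be unavoidable (arXiv:2612.22753). We know of no earlier offline guarantee for linear SSP.

**Borrowed ideas.** Pessimism at the initial state follows Xie et al. (2021) and Zanette et al. (2021). Testing Bellman residuals follows Zanette and Wainwright (2022), and our tests are bets in the sense of Waudby-Smith and Ramdas (2024). The policy class adapts the multiclass compression of Daniely and Shalev-Shwartz (2014). Foster's theorem (1949) and the triangle inequality for effective resistance are classical.

## 2 Problem setup

**Stochastic shortest path.** The state set $\mathcal S$ and the set $\mathcal X$ of state-action pairs are finite but arbitrarily large. There is an initial state $s_{\rm init}$ and a goal $g\notin\mathcal S$. Playing $x=(s,a)$ produces a random cost in $[-1,1]$ with mean $c(x)$, and a next state drawn from $P(\cdot|x)$. We write $s_x$ for the state of $x$. For a function $u$ of the next state, $Pu(x)$ and $\mathrm{Var}_x(u)$ denote its mean and variance. Value functions vanish at $g$.

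A policy is *proper* if it reaches $g$ almost surely from every state. Its expected total cost is $V^\pi$, and $V^\star$ is the optimal value.

**The offline task.** We observe $n$ independent trajectories from $s_{\rm init}$ to $g$. They come from an unknown stationary proper policy $\mu$.

**Some notations.** For a stationary $\pi$, let $d^\pi(x)$ and $d^\pi(s)$ be the expected numbers of visits, starting from $s_{\rm init}$. With $0/0=0$, put

$$C^\pi=\max_x\frac{d^\pi(x)}{d^\mu(x)},\qquad B^\pi=\max_{s:\,d^\pi(s)>0}|V^\pi(s)|,\qquad T=1+\sum_x d^\mu(x).$$

We write $\lesssim$ for inequality up to a universal constant.

It is convenient to give $g$ one fictitious pair $o$, with $P(s_{\rm init}|o)=1$. The data then form a single chain $x_1=o,x_2,\dots,x_N,x_{N+1}=o$. Step $t$ has cost $c_t$ and next state $y_t$. Let $\bar N$ be the smallest power of two that is at least $N$.

### 2.1 Assumptions

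**Assumption 2.1 (low rank).** We are given a finite set $\Phi$ of maps $\mathcal X\to\mathbb R^d$. For some unknown $\phi^\star\in\Phi$, the function $c$ and all functions $P(y|\cdot)$, $y\in\mathcal S\cup\{g\}$, are linear in $\phi^\star$.

The case $|\Phi|=1$ is the linear MDP. We assume no norm bounds.

Let $v:\mathcal X\to[0,1]$ be any function that is linear in $\phi^\star$ and bounds the variance of the cost. One can take $v=0$ for deterministic costs, $v=c$ for costs in $[0,1]$, and $v=1$ in general. The algorithms do not need to know $v$. Define

$$\sigma_\pi^2=\sum_x d^\pi(x)\big(v(x)+\mathrm{Var}_x(V^\pi)\big).$$

The next two assumptions are used only for learning.

**Assumption 2.2 (bounded recovery).** A number $J\ge1$ is known, and one of the following holds.

- **(a)** Costs lie in $[0,1]$. Under any stationary policy, almost every trajectory that never reaches $g$ has infinite cost. A fallback controller is available that reaches $g$ almost surely from any state, at expected cost at most $J$.
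- **(b)** Every stationary policy is proper and has $\|V^\pi\|_\infty\le J$.

In (a), the fallback can be a terminal action or the controller that produced the logs.

In both cases, $V^\star$ solves $V(s)=\min_a(c+PV)(s,a)$, every greedy policy is proper and optimal, and no controller that reaches $g$ almost surely does better (Bertsekas and Tsitsiklis, 1991). In particular $\|V^\star\|_\infty\le J$.

Call a deterministic policy *linear* if, for some $\theta$, its action is the unique minimizer of $\phi^\star(s,\cdot)^\top\theta$ at each state it visits.

**Assumption 2.3 (single-policy coverage).** Some linear optimal policy $\pi^\star$ has $C^\star:=C^{\pi^\star}<\infty$.

Since $c+PV^\star$ is linear in $\phi^\star$, a unique optimal policy is automatically linear. Linearity only restricts how ties are broken. We write $\sigma_\star=\sigma_{\pi^\star}$ and $B_\star=\max\{1,B^{\pi^\star}\}$.

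## 3 Off-Policy Evaluation in Low-Rank SSP

We keep a candidate $Q$-function unless a gambler can get rich by betting on its Bellman residuals.

Given $J\ge1$, set $K=2J$ and $R=2K+2$. For each $\phi\in\Phi$, consider the $\phi$-linear functions bounded by $R/2$. Choose among them a sup-norm net of radius $R/(2\bar N^2)$. Let $\mathcal G$ be the union of these nets. The volume bound gives $|\mathcal G|\le|\Phi|(3\bar N^2)^d$.

For a policy $\pi$ and a function $Q$, define

$$V_{\pi,Q}(s)=\mathrm{clip}_{[-K,K]}\Big(\sum_a\pi(a|s)Q(s,a)\Big).$$

For a triple of functions $l=(l_1,l_2,l_3)$, define the *bet*

$$\lambda_{Q,l}=\frac{l_1-Q}{4\big(R|l_1-Q|+2(\tfrac R2l_2-l_3^2)_++R^2/\bar N\big)},\qquad \lambda_{Q,l}(o)=0.\tag{1}$$

The numerator guesses the Bellman error, and the denominator guesses the second moment of the residual. Always $|\lambda_{Q,l}|\le1/(4R)$.

Let $\Pi_0$ be a fixed finite set of stationary target policies, possibly empty. For $\delta\in(0,1)$ put

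$$\iota=\log\frac{12\,(|\Pi_0|+|\Phi|)\,|\mathcal G|^3\,(2(d+1)\bar N)^d\,\bar N}{\delta},\qquad D=d\log\frac{2dnT}{\delta}+\log\big(|\Phi|(1+|\Pi_0|)\big).$$

The threshold $\iota$ can be computed from the data. The quantity $D$ appears only in the bounds.

> **Algorithm 1: Bet-OPE.** Input: a policy $\pi$.
>
> 1. *Accept* $Q\in\mathcal G$ for $\pi$ if, for all $l\in\mathcal G^3$,
> $$\sum_{t\le N:\,x_t\ne o}\log\Big(1+\lambda_{Q,l}(x_t)\big(c_t+V_{\pi,Q}(y_t)-Q(x_t)\big)\Big)\le\iota.$$
> 2. Output $\bar V(\pi)=\max\{V_{\pi,Q}(s_{\rm init}):Q\text{ accepted}\}$, or $+\infty$ if no $Q$ is accepted.

**Theorem 3.1 (evaluation).** Under Assumption 2.1, with probability at least $1-3\delta$, every $\pi\in\Pi_0$ with $C^\pi<\infty$ and $B^\pi\le2J$ satisfies

$$|\bar V(\pi)-V^\pi(s_{\rm init})|\lesssim\sigma_\pi\sqrt{\frac{C^\pi D}{n}}+\frac{JC^\pi D}{n}.$$

**On the variance.** Suppose costs lie in $[0,1]$, and take $v=c$. Write $P^\pi$ and $c^\pi$ for averages over the action of $\pi$. As in Yin, Chen, Wang and Wang (2022), telescoping and Jensen's inequality give

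$$\sum_xd^\pi(x)\mathrm{Var}_x(V^\pi)\le\sum_sd^\pi(s)\big(V^\pi(s)^2-(P^\pi V^\pi(s))^2\big)\le2B^\pi\sum_sd^\pi(s)c^\pi(s).$$

Hence $\sigma_\pi^2\le(2B^\pi+1)V^\pi(s_{\rm init})$, however long the trajectories are.

## 4 Offline Learning in Low-Rank SSP

We search over policies described by $d$ logged pairs. Take $\phi\in\Phi$ and $z\in(\mathcal X\cup\{o\})^d$. Let $\theta_{\phi,z}$ be the minimum-norm solution of

$$\big(\phi(s,a')-\phi(s,a)\big)^\top\theta\ge1\qquad\text{for all }(s,a)\in z\text{ and all }a'\ne a.\tag{2}$$

Entries equal to $o$ are ignored, and $\theta_{\phi,z}=0$ if (2) is infeasible. Let $\pi_{\phi,z}(s)$ minimize $\phi(s,\cdot)^\top\theta_{\phi,z}$, with a fixed rule for ties.

> **Algorithm 2: Bet-SSP.**
>
> 1. Let $\Pi_{\rm data}=\{\pi_{\phi,z}:\phi\in\Phi,\ z\in\{x_1,\dots,x_N\}^d\}$.
> 2. Run Algorithm 1 with $\Pi_0=\emptyset$ on each member, and choose $\bar\pi\in\Pi_{\rm data}$ minimizing $\bar V$.
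> 3. Under Assumption 2.2(b), output $\hat\pi=\bar\pi$. Under 2.2(a), output the controller $\hat\pi$ that follows $\bar\pi$ until its accumulated cost exceeds $\Lambda=(2K+1)\lceil\log_2n\rceil$, and then uses the fallback.

**Theorem 4.1 (learning).** Suppose Assumptions 2.1–2.3 hold. The output $\hat\pi$ reaches the goal almost surely. For every $n\ge1$, with probability at least $1-3\delta$,

$$V^{\hat\pi}(s_{\rm init})-V^\star(s_{\rm init})\lesssim\log(2n)\left(\sigma_\star\sqrt{\frac{C^\star D}{n}}+\frac{JC^\star D}{n}\right).$$

Under 2.2(b), the factor $\log(2n)$ can be dropped. For costs in $[0,1]$ and $v=c$, we have $\sigma_\star\le\sqrt3B_\star$.

**Horizon-free, with no burn-in.** The expected trajectory length appears only inside the logarithm in $D$. The algorithm does not need $B_\star$, $C^\star$, $T$ or $\mu$.

**Faster convergence.** If costs are deterministic and the transitions along $\pi^\star$ are deterministic, then $\sigma_\star=0$ and the rate is $1/n$.

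**Discounted MDPs.** Stopping with probability $1-\gamma$ at each step turns a discounted linear MDP into an SSP with $B_\star\le J=1/(1-\gamma)$. Logged trajectories of geometric length therefore yield an $\varepsilon$-optimal policy from

$$\widetilde O\Big(\frac{C^\star d}{(1-\gamma)^3\varepsilon^2}\Big)$$

expected transitions, for all $\varepsilon\le1/(1-\gamma)$. The analysis of Xie et al. (2021) gives $(1-\gamma)^{-4}$.

## 5 Minimax Lower Bounds

In this section, learners may output randomized, history-dependent controllers.

**Theorem 5.1.** Let $d\ge5$, $C\ge2$, $1\le B\le J$ and $n\ge1$. For every learner there is an SSP with known features and costs in $[0,1]$, satisfying Assumptions 2.1, 2.2(a), 2.2(b) and 2.3 with $B_\star\le B$ and $C^\star\le C$, on which

$$\mathbb E\big[V^{\hat\pi}(s_{\rm init})-V^\star(s_{\rm init})\big]\gtrsim B\min\Big\{1,\sqrt{\frac{Cd}n}\Big\}+J\min\Big\{1,\frac{Cd}n\Big\}.$$

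The output of Algorithm 2 always has expected cost $O(J\log 2n)$. Taking $\delta=1/(2n)$ in Theorem 4.1 therefore matches this bound for every $n$, up to logarithms.

Work on linear MDPs often assumes only *feature coverage*: $\Sigma_{\pi^\star}\preceq C\Sigma_\mu$, where $\Sigma_\pi=\sum_xd^\pi(x)\phi(x)\phi(x)^\top$. This does not permit horizon-free learning.

**Theorem 5.2.** For all $H\ge1$ and $n\ge1$, there are two linear SSPs with the same known features and the following properties.

- The dimension is $d=5$, every trajectory costs at most $1$, and every policy has expected length at most $H+3$.
- $\Sigma_{\pi^\star}\preceq4\Sigma_\mu$.
- Every learner has expected suboptimality at least $\frac1{15}\min\{1,\sqrt{H/n}\}$ on one of them.

The rank also matters in its own right, even when there are only two hypotheses.

**Proposition 5.3.** For every $k\ge2$, there are two SSPs with $2k$ states and the same known dynamics, and a policy $\pi$ with $C^\pi=2$ and $B^\pi\le1$, such that the following holds. If $n\le k/2$, every estimator of $V^\pi(s_{\rm init})$ errs by at least $1/2$ with probability at least $1/4$ on one of them.

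## 6 Sketch of the analysis

Define the *predicted counts*

$$\hat n(y)=\sum_{t\le N}P(y|x_t),\qquad \hat n(y,a)=\hat n(y)\mu(a|y).$$

Martingale arguments control errors weighted by $\hat n$, whereas concentrability refers to $n\,d^\mu$. The following theorem connects the two. It uses no features.

**Theorem 6.1 (coverage).** Suppose the transition matrix has rank at most $d$, and let

$$U=\{s\in\mathcal S:\hat n(s)<n\,d^\mu(s)/32\}.$$

With probability at least $1-\delta$, all stationary policies $\pi$ simultaneously satisfy

$$\mathbb P_\pi(\text{the trajectory visits }U)\lesssim\frac{C^\pi d\,\log(nT/\delta)}{n}.$$

**Why the dependence on $d$ is linear.** In an electrical network, Foster's theorem bounds the conductance-weighted sum of edge resistances by the number of vertices. Effective resistance is also a metric. We need both facts with the number of vertices replaced by the rank.

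We get them by defining resistance through the *median* of a function under $P(\cdot|x)$. Medians commute with truncation, which gives the triangle inequality. They are also within one standard deviation of the mean, which lets us use the rank. A covered policy then accumulates expected resistance $O(C^\pi d)$. Finally, the predicted count is reliable wherever the resistance is at most $n$ divided by a logarithm.

**Why the horizon disappears.** Let $e$ be the Bellman error of an accepted $Q$, and let $m$ bound the second moment of its residual. The best bet forces $\sum_x\hat n(x)e(x)^2/m(x)\lesssim\iota$. By Cauchy–Schwarz, it remains to bound the total of $m$ along the target policy. That total telescopes to $\sigma_\pi^2$ plus a multiple of the error being bounded.

**Why improper policies do no harm.** Clipping evaluates each policy as if it could stop at cost $2J$. Since $V^\star\le J$, a nearly optimal policy rarely uses this option. A cost budget then imitates the unknown stopping rule.

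## 7 Discussions

### 7.1 The tabular case

One-hot features give $d=SA$. For a deterministic policy, however, one may set the bets to zero outside its own $S$ pairs and build the nets on those pairs only. The tuple $z$ never needs more than $S$ distinct pairs, and the rank is at most $S+1$. With these changes the same proof gives Theorem 4.1 with $\min\{d,S\}$ in place of $d$.

### 7.2 What is not proved

Algorithm 2 enumerates nets and policies, so its running time is exponential in $d$. We do not know whether the optimal rate is achievable in polynomial time.

The bounds retain a logarithm of $T$. We do not claim that the factor $\sqrt d$ is necessary for evaluating one fixed policy. Learning with negative costs is covered only under Assumption 2.2(b). We work with finite spaces of arbitrary size and do not treat general measurable spaces.

## 8 Conclusion

For low-rank dynamics, the minimax error of offline SSP is $B_\star\sqrt{C^\star d/n}+JC^\star d/n$, up to logarithms and truncation at $J$. This rate already arises in problems with a single decision. Long trajectories, dependence within them, and improper policies add no polynomial statistical cost.

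## References

- Bertsekas, Tsitsiklis (1991). An analysis of stochastic shortest path problems. *Math. Oper. Res.*
- Chen, Jain, Luo (2022). Improved no-regret algorithms for stochastic shortest path with linear MDP. *ICML*.
- Chen, Tirinzoni, Pirotta, Lazaric (2023). Reaching goals is hard. *ALT*.
- Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation (2026). arXiv:2612.22753.
- Daniely, Shalev-Shwartz (2014). Optimal learners for multiclass problems. *COLT*.
- Dann, Wei, Zimmert (2023). A unified algorithm for stochastic path problems. *ALT*.
- Foster (1949). The average impedance of an electrical network. *Reissner Anniversary Volume*.
- Jin, Yang, Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Li, Shi, Chen, Chi, Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. *Ann. Statist.*
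- Min, He, Wang, Gu (2022). Learning stochastic shortest path with linear function approximation. *ICML*.
- Rashidinejad, Zhu, Ma, Jiao, Russell (2021). Bridging offline reinforcement learning and imitation learning. *NeurIPS*.
- Ren, Li, Dai, Du, Sanghavi (2021). Nearly horizon-free offline reinforcement learning. *NeurIPS*.
- Tarbouriech, Zhou, Du, Pirotta, Valko, Lazaric (2021). Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. *NeurIPS*.
- Uehara, Zhang, Sun (2022). Representation learning for online and offline RL in low-rank MDPs. *ICLR*.
- Vial, Parulekar, Shakkottai, Srikant (2022). Regret bounds for stochastic shortest path problems with linear function approximation. *ICML*.
- Wang, Zhou, Lui, Sun (2025). Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*.
- Waudby-Smith, Ramdas (2024). Estimating means of bounded random variables by betting. *JRSS B*.
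- Xie, Cheng, Jiang, Mineiro, Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- Xiong, Zhong, Shi, Shen, Wang, Zhang (2023). Nearly minimax optimal offline reinforcement learning with linear function approximation. *ICLR*.
- Yin, Chen, Wang, Wang (2022). Offline stochastic shortest path: learning, evaluation and towards optimality. *UAI*.
- Yin, Duan, Wang, Wang (2022). Near-optimal offline reinforcement learning with linear representation. *ICLR*.
- Zanette, Wainwright (2022). Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*.
- Zanette, Wainwright, Brunskill (2021). Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*.

## Appendix A. Two standard facts about rank

Throughout, $r=d+1$. This bounds the rank of $P$ after the row $o$ is added.

**Lemma A.1.** A row-stochastic matrix $W$ of rank at most $r$ satisfies $\sum_j\max_iW_{ij}\le r$.

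*Proof.* Let $i(j)$ attain the maximum in column $j$. The square matrix $(W_{i(j),j'})_{j,j'}$ is stochastic and has rank at most $r$. It has at most $r$ nonzero eigenvalues, each of modulus at most one. Its trace is the sum in question. ∎

**Lemma A.2.** Let $q_i$ be positive semidefinite quadratic forms on a space of dimension at most $r$. Let $w_i>0$ and $q=\sum_iw_iq_i$. There are $\ell_i\ge0$ with $q_i\le\ell_iq$ and $\sum_iw_i\ell_i\le r$.

*Proof.* Let $A_i$ and $A$ be the matrices of the forms, and take $\ell_i=\mathrm{tr}(A^+A_i)$. The range of $A_i$ lies in that of $A$, so $A_i\preceq\ell_iA$. Also $\sum_iw_i\ell_i=\mathrm{rank}\,A$. ∎

## Appendix B. Proof of Theorem 6.1

Only policies with $C^\pi<\infty$ need to be considered. Such a policy has finite expected length. It also has $C^\pi\ge1$, because $\sum_xd^\pi(x)P(g|x)=1=\sum_xd^\mu(x)P(g|x)$.

Set $d^\pi(o)=d^\pi(g)=1$, and write $\nu=d^\mu$. In this appendix, sums include $o$ and $g$ and are restricted to the support of $\nu$. We have $\nu(y)=\sum_x\nu(x)P(y|x)$ and $\sum_y\nu(y)=T$. Define

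$$\overleftarrow P(x|y)=\frac{\nu(x)P(y|x)}{\nu(y)},\qquad \kappa(x)=\max_y\frac{P(y|x)}{\nu(y)}.$$

Lemma A.1, applied to $\overleftarrow P$, gives

$$\sum_x\nu(x)\kappa(x)\le r.\tag{3}$$

For a real function $u$ on states, define its *energy* and its variance part:

$$\mathcal E(u)=\sum_{x,y}\nu(x)P(y|x)\big(u(y)-u(s_x)\big)^2,\qquad \mathcal E_0(u)=\sum_x\nu(x)\mathrm{Var}_x(u).$$

Then $\mathcal E(u)-\mathcal E_0(u)=\sum_x\nu(x)(Pu(x)-u(s_x))^2$.

Let $\mathrm{med}_xu$ be the smallest median of $u$ under $P(\cdot|x)$. It commutes with nondecreasing maps, and $|\mathrm{med}_xu-Pu(x)|\le\sqrt{\mathrm{Var}_x(u)}$.

### B.1 A Foster inequality for low-rank chains

Define weights on pairs of pairs by

$$w_1(x,x')=\nu(x')\overleftarrow P(x|s_{x'}),\qquad w_2(x,x')=\sum_y\nu(y)\overleftarrow P(x|y)\overleftarrow P(x'|y),\qquad w=w_1+w_2.$$

Thus $w_1$ links consecutive pairs, and $w_2$ links pairs with a common successor. Each of $w_1$ and $w_2$ has both marginals equal to $\nu$.

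**Lemma B.1.** There is a function $\rho\ge0$ on the support of $w$, with $\sum w\rho\le66r$, such that for all $u$,

$$(\mathrm{med}_xu-\mathrm{med}_{x'}u)^2\le\rho(x,x')\,\mathcal E(u).$$

*Proof.* **Variances.** Write $u=u_1+u_2$, where $Pu_2=0$ and $u_1$ is orthogonal to $\ker P$ in $L^2(\nu)$. The component $u_1$ ranges over a space of dimension at most $r$. Since $\mathcal E_0(u)=\|u\|_\nu^2-\|Pu\|_\nu^2$,

$$\mathcal E_0(u)=\mathcal E_0(u_1)+\|u_2\|_\nu^2.$$

Lemma A.2 gives $\mathrm{Var}_x(u_1)\le\ell(x)\mathcal E_0(u_1)$ with $\sum\nu\ell\le r$. Also $\mathrm{Var}_x(u_2)\le P(u_2^2)(x)\le\kappa(x)\|u_2\|_\nu^2$. Put $\alpha=2\ell+2\kappa$. Using (3),

$$\mathrm{Var}_x(u)\le\alpha(x)\mathcal E(u),\qquad\sum\nu\alpha\le4r.$$

**Means.** Insert $u(s_{x'})$ between $Pu(x)$ and $Pu(x')$ for $w_1$, and insert $u(y)$ for $w_2$. This gives

$$\sum w_1(Pu(x)-Pu(x'))^2\le2\mathcal E(u),\qquad\sum w_2(Pu(x)-Pu(x'))^2\le4\mathcal E_0(u).$$

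The functions $Pu$ form a space of dimension at most $r$. By Lemma A.2, there is $\beta\ge0$ with $(Pu(x)-Pu(x'))^2\le\beta(x,x')\mathcal E(u)$ and $\sum w\beta\le6r$.

**Medians.** Each median is within one standard deviation of its mean. So $\rho(x,x')=3(\alpha(x)+\beta(x,x')+\alpha(x'))$ works, and $\sum w\rho\le3(8r+6r+8r)$. ∎

Define the *resistance* $\mathrm{Res}(x)$ as the least nonnegative number such that

$$\mathrm{med}_xu-u(s_{\rm init})\le\sqrt{\mathrm{Res}(x)\,\mathcal E(u)}\qquad\text{for all }u.$$

It is finite because the chain is irreducible on the support of $\nu$, so $\mathcal E$ vanishes only on constants. Clearly $\mathrm{Res}(o)=0$.

**Lemma B.2.** If $w(x,x')>0$, then $\mathrm{Res}(x')\le\mathrm{Res}(x)+\rho(x,x')$.

*Proof.* Given $u$, let $b=\mathrm{med}_xu$, $u^+=\max(u,b)$ and $u^-=\min(u,b)$. Both $u^+$ and $u^-$ have median $b$ at $x$. Along each transition, their increments have the same sign and add up to the increment of $u$. Hence $\mathcal E(u^+)+\mathcal E(u^-)\le\mathcal E(u)$. By Lemma B.1 and Cauchy–Schwarz,

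$$\begin{aligned}\mathrm{med}_{x'}u-u(s_{\rm init})&\le(\mathrm{med}_{x'}u^+-b)+(b-u^-(s_{\rm init}))\\&\le\sqrt{\rho(x,x')\mathcal E(u^+)}+\sqrt{\mathrm{Res}(x)\mathcal E(u^-)}\\&\le\sqrt{(\rho(x,x')+\mathrm{Res}(x))\,\mathcal E(u)}.\qquad∎\end{aligned}$$

### B.2 Covered policies stay at low resistance

For a state $y$, let $\mathrm{Res}(y)$ and $\kappa(y)$ be the averages of $\mathrm{Res}(x)$ and $\kappa(x)$ under $\overleftarrow P(\cdot|y)$. Fix $M\ge1$. Call $y$ *good* if $\mathrm{Res}(y)+\kappa(y)\le M/2$.

**Lemma B.3.** A policy $\pi$ visits a state that is not good with probability at most $134\,C^\pi r/M$.

*Proof.* Define

$$\rho_1(x')=\sum_x\overleftarrow P(x|s_{x'})\rho(x,x'),\qquad\rho_2(x,y)=\sum_{x'}\overleftarrow P(x'|y)\rho(x,x'),$$

the latter when $P(y|x)>0$. Let $X_1=o,Y_1,X_2,Y_2,\dots$ be one trajectory of $\pi$. Averaging Lemma B.2 gives

$$\mathrm{Res}(Y_t)\le\mathrm{Res}(X_t)+\rho_2(X_t,Y_t),\qquad\mathrm{Res}(X_{t+1})\le\mathrm{Res}(Y_t)+\rho_1(X_{t+1}).$$

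Therefore

$$\max_t\big(\mathrm{Res}(Y_t)+\kappa(Y_t)\big)\le\sum_t\big(\rho_1(X_t)+\rho_2(X_t,Y_t)+\kappa(Y_t)\big).$$

Since $d^\pi\le C^\pi\nu$, the right side has mean at most

$$C^\pi\Big(\sum w_1\rho+\sum w_2\rho+\sum_x\nu(x)\kappa(x)\Big)\le67\,C^\pi r.$$

Markov's inequality finishes the proof. ∎

### B.3 Good states are covered

**Lemma B.4.** If $y$ is good, then $\mathbb P(\hat n(y)<n\nu(y)/32)\le\exp(-n/(1024M))$.

*Proof.* Let $f(x)=P(y|x)/\nu(y)$, so that $\nu f=\overleftarrow P(\cdot|y)$. Let $Z$ be the sum of $f$ along one trajectory of $\mu$, including the initial $o$. Then $\mathbb EZ=1$, and $\hat n(y)/\nu(y)$ is a sum of $n$ independent copies of $Z$.

Put $\eta=1/(32M)$ and $p=1-\mathbb Ee^{-\eta Z}$. Then $p\le\eta$. We will show that $p\ge\eta/16$.

For $s\ne g$, define

$$h(s)=1-\mathbb E_\mu\Big[\exp\Big(-\eta\sum_tf(X_t)\Big)\ \Big|\ \text{start at }s\Big],$$

where the sum runs until the goal. Set $h(g)=0$ and

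$$q(x)=(1-e^{-\eta f(x)})(1-Ph(x))\ge0.$$

Conditioning on the first step gives

$$h(s)=\sum_a\mu(a|s)(Ph+q)(s,a)\quad(s\ne g),\qquad p=(Ph+q)(o).$$

In particular $h(s_{\rm init})\le p$. Summing these identities against $\nu$ and using invariance gives $p=\sum_x\nu(x)q(x)$. Invariance also gives

$$\mathcal E(h)=2\sum_x\nu(x)h(s_x)\big(h(s_x)-Ph(x)\big)=2\sum_{x\ne o}\nu(x)h(s_x)q(x)\le2\eta.$$

Let $\mathcal K=\{x:\mathrm{Res}(x)+\kappa(x)\le M\}$. Since $y$ is good, $\overleftarrow P(\mathcal K|y)\ge1/2$. For $x\in\mathcal K$,

$$\mathrm{med}_xh\le\eta+\sqrt{2\eta M}\le\tfrac12.$$

As $h\le1$, this implies $1-Ph(x)\ge1/4$. Also $\eta f(x)\le\eta\kappa(x)\le1$, so $1-e^{-\eta f(x)}\ge\eta f(x)/2$. Hence

$$p\ge\frac\eta8\sum_{x\in\mathcal K}\nu(x)f(x)\ge\frac\eta{16}.$$

By Chernoff's bound, the probability in the lemma is at most $e^{\eta n/32}(1-p)^n\le e^{-\eta n/32}$. ∎

*Proof of Theorem 6.1.* Take $M=n/(1024\log(nT/\delta))$. If $M<1$, the claim is trivial. Otherwise, Lemma B.4 shows that the good states in $U$ have expected total $\nu$-mass at most $\delta/n$. With probability at least $1-\delta$, this mass is at most $1/n$. On that event, every $\pi$ visits $U$ with probability at most $134C^\pi r/M+C^\pi/n$. ∎

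## Appendix C. The high probability event

Our policies depend on the data through $d$ pairs. The next lemma shows that low rank makes this dependence cheap.

**Lemma C.1.** Fix an integer $N_0\ge1$ and a finite set $I$. For each $z\in(\mathcal X\cup\{o\})^d$ and $i\in I$, let $\xi_{z,i}\in[0,2]$ be a deterministic function of one step $(x_t,c_t,x_{t+1})$. Suppose its conditional mean given $x_t$ is at most $1+1/N_0$. Then, with probability at least $1-\delta'$, either $N>N_0$ or

$$\prod_{t\le N}\xi_{z,i}(x_t,c_t,x_{t+1})\le\frac{3|I|(2rN_0)^d}{\delta'}\qquad\text{for all }z\in\{x_1,\dots,x_N\}^d,\ i\in I.$$

*Proof.* Extend the data chain indefinitely. The event $\{t\le N\}$ is determined by $x_1,\dots,x_t$. Also $\{x_1,\dots,x_N\}=\{x_2,\dots,x_{N+1}\}$.

Let $p^*(y,a)=\mu(a|y)\max_xP(y|x)$. Lemma A.1 gives $\sum p^*\le r$.

Fix $i$ and times $t_1,\dots,t_d\le N_0$. Consider the product for $z=(x_{t_1+1},\dots,x_{t_d+1})$, multiplied by the indicator of $\{\max_jt_j\le N\le N_0\}$. It is at most

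$$\sum_z\prod_{t\le N_0}\tilde\xi_{t,z},\qquad\tilde\xi_{t,z}=\begin{cases}2\cdot\mathbf 1\{x_{t+1}=z_j\}&\text{if }t=t_j\text{ for some }j,\\ \xi_{z,i}(x_t,c_t,x_{t+1})&\text{for other }t\le N,\\1&\text{otherwise.}\end{cases}$$

The sum is over deterministic tuples $z$ with $z_j=z_k$ whenever $t_j=t_k$.

Given the past, the factor at time $t_j$ has mean at most $2p^*(z_j)$. Every other factor has mean at most $1+1/N_0$. So the displayed sum has mean at most $3(2r)^d$. Sum over the $|I|N_0^d$ choices and apply Markov's inequality. ∎

**Clipped values.** For each stationary $\pi$, fix a solution $Q_K^\pi$ of

$$Q=c+PV_{\pi,Q}.$$

One exists by Brouwer's theorem. It is linear in $\phi^\star$ and bounded by $R/2$. Under Assumption 2.2(a) choose it nonnegative. Under 2.2(b) choose $c+PV^\pi$. Write $V_K^\pi=V_{\pi,Q_K^\pi}$, and let $\hat Q^\pi$ be a nearest point of $\mathcal G$ to $Q_K^\pi$.

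For $Q\in\mathcal G$ and $V=V_{\pi,Q}$, define

$$e=c+PV-Q,\qquad m=R|e|+2\big(v+\mathrm{Var}(V)\big)+R^2/\bar N,\qquad f_{\pi,Q}=e^2/m\in[0,1].\tag{4}$$

For the learning problem, also define

$$f_\pi^{\rm dis}(s,a)=\mathbf 1\{d^{\pi^\star}(s,a)>0,\ \pi(s)\ne a\}.$$

Set both kinds of function to zero at $o$. Write $\hat n(f)=\sum_x\hat n(x)f(x)$.

**Lemma C.2.** With probability at least $1-\delta$, the following hold for all $\pi\in\Pi_0\cup\Pi_{\rm data}$.

1. $\hat Q^\pi$ is accepted for $\pi$.
2. Every $Q$ accepted for $\pi$ satisfies $\hat n(f_{\pi,Q})\le50\iota$.
3. In the learning problem, if $f^{\rm dis}_\pi$ vanishes on the data, then $\hat n(f_\pi^{\rm dis})\le2\iota$.

*Proof.* Fix a power of two $N_0\ge2$, and build all objects with $N_0$ in place of $\bar N$. Write $\Delta_t=c_t+V_{\pi,Q}(y_t)-Q(x_t)$, with $\Delta_t=0$ at $o$. Then $|\Delta_t|\le R$. Given $x_t=x\ne o$, it has mean $e(x)$ and second moment at most $m(x)$.

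For each $z$, let $\pi$ range over $\Pi_0\cup\{\pi_{\phi,z}:\phi\in\Phi\}$. We use three kinds of factor.

*(I)* For $Q=\hat Q^\pi$ and $l\in\mathcal G^3$, take $\xi=1+\lambda_{Q,l}(x_t)\Delta_t$. Here $|e|\le R/N_0^2$, so the conditional mean is at most $1+1/N_0$.

*(II)* For $Q\in\mathcal G$, let $f=f_{\pi,Q}$ and $\lambda^*=e/(4m)$. Take

$$\xi=\frac{\exp(f(x_t)/6)}{1+\lambda^*(x_t)\Delta_t},$$

with $\xi=1$ at $o$. For $|b|\le1/4$ we have $(1+b)^{-1}\le1-b+\frac43b^2$. Hence the conditional mean is at most $\exp(f/6)(1-f/4+f/12)\le1$.

*(III)* For $f=f_{\pi,Q}$ or $f=f_\pi^{\rm dis}$, let $\bar f(x)=\mathbb E[f(x_{t+1})\mid x_t=x]$. Take $\xi=\exp(\bar f(x_t)/2-f(x_{t+1}))$. Its conditional mean is at most one, because $\exp(-f)\le1-f/2$ on $[0,1]$.

All these factors lie in $[0,2]$. For each $z$ there are at most $4(|\Pi_0|+|\Phi|)|\mathcal G|^3$ of them. Apply Lemma C.1 with $\delta'=\delta/N_0$, and take a union bound over $N_0=2,4,\dots$. With probability at least $1-\delta$, every product belonging to $N_0=\bar N$ has logarithm at most $\iota$.

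Type (I) proves claim 1. Since $\sum_t\bar f(x_t)=\hat n(f)$, type (III) gives

$$\hat n(f)\le2\sum_{t\le N}f(x_t)+2\iota.\tag{5}$$

This proves claim 3.

For claim 2, observe that $\lambda^*=\lambda_{Q,l^*}$, where

$$l^*=\Big(c+PV,\ \tfrac2R\big(v+P(V^2)\big),\ PV\Big).$$

These three functions are linear in $\phi^\star$ and bounded by $R/2$. Replace them by their nearest net points. This changes $l_1-Q$ by at most $R/\bar N^2$, and changes $(\frac R2l_2-l_3^2)_+$ by at most $R^2/\bar N^2$.

Formula (1) is Lipschitz in these two quantities, with constants $\bar N/(4R^2)$ and $\bar N/(2R^3)$. So the bet changes by at most $1/(R\bar N)$, and the sum in Algorithm 1 changes by at most $2$.

If $Q$ is accepted, it follows that $\sum_t\log(1+\lambda^*(x_t)\Delta_t)\le\iota+2$. Type (II) then gives

$$\sum_tf(x_t)\le6(2\iota+2)\le24\iota.$$

Claim 2 follows from (5). ∎

From now on we work on the intersection of three events: that of Lemma C.2, that of Theorem 6.1, and $\{N\le nT/\delta\}$. It has probability at least $1-3\delta$, and on it $\iota\lesssim D$.

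## Appendix D. Proof of Theorem 3.1

**Lemma D.1.** Let $\pi$ be stationary, with $C^\pi<\infty$ and $B^\pi\le K$. Let $Q$ be accepted for some $\pi'\in\Pi_0\cup\Pi_{\rm data}$. Put

$$W=U\cup\{s:\pi'(\cdot|s)\ne\pi(\cdot|s)\},\qquad q=\mathbb P_\pi(\text{visit }W),\qquad\epsilon=1600\,C^\pi\iota/n.$$

Then

$$|V_{\pi',Q}(s_{\rm init})-V^\pi(s_{\rm init})|\le2\sigma_\pi\sqrt\epsilon+15R\epsilon+2Rq.$$

*Proof.* Let $V=V_{\pi',Q}$, and let $e$ and $m$ be as in (4) for $(\pi',Q)$. Run $\pi$ until the first time $\tau$ at which it is in $W\cup\{g\}$. Let $\tilde d$ be its expected visit counts before $\tau$.

Outside $U$ we have $\tilde d\le C^\pi d^\mu\le32C^\pi\hat n/n$. Lemma C.2 and $\sum_x\hat n(x)\le\bar N$ therefore give

$$\sum\tilde d\,e^2/m\le\epsilon,\qquad\sum\tilde d\le\epsilon\bar N.$$

Let $A=\sum\tilde d\,|e|$. By Cauchy–Schwarz,

$$A^2\le\epsilon\sum\tilde d\,m\le\epsilon\Big(RA+2\sum\tilde d\,\big(v+\mathrm{Var}(V)\big)+R^2\epsilon\Big).\tag{6}$$

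Put $\Gamma=V-V^\pi$. On states visited by $\pi$ we have $|\Gamma|\le R$, and clipping leaves $V^\pi$ unchanged. So at each visited state outside $W$,

$$|\Gamma(s)|\le\sum_a\pi(a|s)\big(|P\Gamma|+|e|\big)(s,a).\tag{7}$$

By Jensen's inequality and $|e|\le R$, this implies

$$\Gamma(s)^2\le\sum_a\pi(a|s)\big((P\Gamma)^2+3R|e|\big)(s,a).\tag{8}$$

For any function $F$ on states, telescoping gives

$$F(s_{\rm init})=\sum_x\tilde d(x)\big(F(s_x)-PF(x)\big)+\mathbb EF(s_\tau).$$

Take $F=|\Gamma|$ and use (7). Then take $F=\Gamma^2$ and use (8). We obtain

$$|\Gamma(s_{\rm init})|\le A+Rq,\qquad\sum\tilde d\,\mathrm{Var}(\Gamma)\le3RA+R^2q.\tag{9}$$

Substitute $\mathrm{Var}(V)\le2\mathrm{Var}(V^\pi)+2\mathrm{Var}(\Gamma)$ and (9) into (6):

$$A^2\le\epsilon\big(13RA+4\sigma_\pi^2+4R^2q+R^2\epsilon\big).$$

Solving this inequality gives

$$A\le14R\epsilon+2\sigma_\pi\sqrt\epsilon+2R\sqrt{q\epsilon}\le2\sigma_\pi\sqrt\epsilon+15R\epsilon+Rq.$$

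The first part of (9) completes the proof. ∎

*Proof of Theorem 3.1.* By Lemma C.2, some $Q$ is accepted for $\pi$. Apply Lemma D.1 with $\pi'=\pi$ to every accepted $Q$, and bound $q$ by Theorem 6.1. ∎

## Appendix E. Proof of Theorem 4.1

**Step 1: the class contains a good policy.** Impose the constraints (2), with $\phi=\phi^\star$, for *all* logged pairs $x$ with $d^{\pi^\star}(x)>0$. They are feasible because $\pi^\star$ is linear. Let $\theta^\dagger$ be their minimum-norm solution.

By the KKT conditions and Carathéodory's theorem, $\theta^\dagger$ is a nonnegative combination of at most $d$ active constraint normals. Let $z$ list the corresponding pairs, padded with $o$. Then $\theta^\dagger$ also satisfies the KKT conditions for $z$, so $\theta^\dagger=\theta_{\phi^\star,z}$.

Thus $\pi^\dagger=\pi_{\phi^\star,z}$ lies in $\Pi_{\rm data}$, and $f^{\rm dis}_{\pi^\dagger}$ vanishes on the data. Apply Lemma D.1 with $\pi=\pi^\star$ and $\pi'=\pi^\dagger$. By Theorem 6.1 and claim 3 of Lemma C.2,

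$$q\le\mathbb P_{\pi^\star}(\text{visit }U)+\frac{32C^\star}n\,\hat n(f^{\rm dis}_{\pi^\dagger})\lesssim\frac{C^\star D}n.$$

**Step 2: pessimism.** The function $\hat Q^{\bar\pi}$ is accepted for $\bar\pi$, and $\hat Q^{\pi^\dagger}$ is accepted for $\pi^\dagger$. Hence

$$V_K^{\bar\pi}(s_{\rm init})\le\bar V(\bar\pi)+\frac Rn\le\bar V(\pi^\dagger)+\frac Rn\le V^\star(s_{\rm init})+\varepsilon_0,\tag{10}$$

where

$$\varepsilon_0\lesssim\sigma_\star\sqrt{C^\star D/n}+JC^\star D/n.$$

Under Assumption 2.2(b), $V_K^{\bar\pi}=V^{\bar\pi}$, and the theorem follows.

**Step 3: deployment under Assumption 2.2(a).** Run $\bar\pi$ until the first time $\tau$ at which it is at $g$ or at a state where $V_K^{\bar\pi}=K$. In the second case, call the run *capped*. Let $G$ be the cost paid before $\tau$, and let $q_0$ be the probability of a capped run.

Before $\tau$, the function $V_K^{\bar\pi}$ satisfies the unclipped Bellman equation of $\bar\pi$. Hence $\mathbb EG\le K$ from every starting state. By Assumption 2.2(a), $\tau$ is then finite almost surely, and

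$$V_K^{\bar\pi}(s_{\rm init})=\mathbb EG+2Jq_0.$$

On the other hand, $V^\star(s)\le(c+PV^\star)(s,a)$ and $V^\star\le J$ give

$$V^\star(s_{\rm init})\le\mathbb EG+Jq_0.$$

Together with (10), these show that $q_0\le\varepsilon_0/J$.

From any state, $\mathbb P(G>2K)\le1/2$. A single cost is at most one, so the strong Markov property gives $\mathbb P(G>j(2K+1))\le2^{-j}$. In particular, $\mathbb P(G>\Lambda)\le1/n$.

Now couple $\hat\pi$ with this run. Before switching to the fallback, it pays at most $G$ on an uncapped run and at most $\Lambda+1$ on a capped run. It switches only if the run is capped or $G>\Lambda$. Therefore

$$\begin{aligned}V^{\hat\pi}(s_{\rm init})&\le\mathbb EG+q_0(\Lambda+1)+J(q_0+1/n)\\&\le V_K^{\bar\pi}(s_{\rm init})+q_0\Lambda+J/n\\&\le V^\star(s_{\rm init})+\varepsilon_0\big(1+5\lceil\log_2n\rceil\big)+J/n.\end{aligned}$$

Finally, whatever the data, $\bar\pi$ almost surely either reaches $g$ or exhausts its budget. So $\hat\pi$ reaches $g$ almost surely. ∎

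## Appendix F. Proofs of the lower bounds

We use Pinsker's inequality and the bound

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\Delta)\,\|\,\mathrm{Ber}(\tfrac12-\Delta)\big)\le16\Delta^2\qquad(0\le\Delta\le\tfrac14).$$

Unspecified costs are zero, and unspecified probability goes to $g$.

### F.1 Proof of Theorem 5.1

Let $k=\lfloor(d-2)/3\rfloor$, so $k\ge d/7$. Fix parameters $q,\Delta,L$ and a sign vector $\zeta\in\{\pm1\}^k$.

- The state $s_{\rm init}$ has one action, which moves to each of the states $1,\dots,k$ with probability $q/k$.
- A trap has one action, which costs $1$ and stays in the trap with probability $1-1/L$. Its value is $L$.
- State $i$ has actions $0$ and $\pm1$. Action $0$ enters the trap. Action $a=\pm1$ enters it with probability $\frac12-a\zeta_i\Delta$.
- The behavior policy plays each of $\pm1$ with probability $1/C$. The fallback plays $0$.

There are $3k+2\le d$ pairs, so one-hot features suffice. Every policy is proper and costs at most $L$. The unique optimal action at $i$ is $\zeta_i$, and each other action loses at least $2\Delta L$. Also $C^\star=C$.

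Suppose that flipping any one sign changes the law of the data by at most $1/2$ in total variation. For uniformly random $\zeta$, the learner then errs at each $i$ with probability at least $1/4$. Its expected suboptimality is therefore at least $q\Delta L/2$. We verify the condition for two choices of parameters.

*First term.* Take $q=1$, $L=B$ and $\Delta=\frac18\min\{1,\sqrt{Ck/n}\}$. A trajectory plays $\pm1$ at $i$ with probability $2/(Ck)$. So the KL divergence is at most $32n\Delta^2/(Ck)\le1/2$, and the total variation is at most $1/2$.

*Second term.* Take $\Delta=1/2$, $L=J$ and $q=\min\{1,Ck/(4n)\}$. The optimal policy never enters the trap, so $B_\star=1$. The total variation is at most the probability that the data contain an action $\pm1$ at $i$. This is at most $2nq/(Ck)\le1/2$.

The larger of the two lower bounds is at least half their sum. ∎

### F.2 Proof of Theorem 5.2

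Let $\zeta=\pm1$ and $\Delta=\frac14\min\{H^{-1/2},n^{-1/2}\}$.

- The initial state moves uniformly to $u_0$, $u_+$ or $u_-$.
- A state $b$ costs $1$ and moves to $g$.
- The state $u_\pm$ has one action, which moves to $b$ with probability $\frac12\pm\zeta\Delta$.
- At $u_0$, action $a\in\{0,\pm1\}$ stays with probability $1-1/H$. It moves to $b$ with probability $1/(2H)+2a\zeta\Delta/\sqrt H$, which lies in $[0,1/H]$.
- The behavior policy plays $0$ at $u_0$.

Use orthonormal vectors $e_{\rm init},e_b,e_0,e_+,e_-$. Each single-action state has its own vector as its feature, and

$$\phi(u_0,a)=e_0+a(e_+-e_-)/\sqrt H.$$

Both SSPs are linear in $\phi$. The optimal action is $-\zeta$. In this basis,

$$\Sigma_\mu=\mathrm{diag}\big(1,\tfrac12,\tfrac H3,\tfrac13,\tfrac13\big),\qquad\Sigma_{\pi^\star}\preceq\mathrm{diag}\big(1,\tfrac12,H,\tfrac43,\tfrac43\big)\preceq4\Sigma_\mu.$$

Every controller spends $H/3$ steps at $u_0$ in expectation, and learns nothing about $\zeta$ while it stays there. Its suboptimality is therefore

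$$\tfrac23\Delta\sqrt H\,(1+\zeta\bar a),$$

where $\bar a\in[-1,1]$ is its average action at $u_0$. This average depends only on the data and the learner's randomness.

The two data laws have KL divergence at most $\frac23\cdot16n\Delta^2\le\frac23$, so their total variation is below $0.6$. Averaging over $\zeta$, the expected suboptimality is at least

$$\tfrac23\Delta\sqrt H\cdot0.4=\tfrac1{15}\min\{1,\sqrt{H/n}\}.\qquad∎$$

### F.3 Proof of Proposition 5.3

Take a path $1,\dots,2k-1$ with deterministic actions *left* and *right*. Stepping off either end reaches $g$. The initial state has two actions, which lead to the two ends. Let $\mu$ be uniform everywhere.

A simple random walk started at $1$ visits $i$ on average $(2k-i)/k$ times. Started at $2k-1$, it does so $i/k$ times. Hence $d^\mu(x)=1/2$ for every pair $x$. The policy $\pi$ that enters at $1$ and always moves right therefore has $C^\pi=2$.

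Let the cost of $(k,\text{right})$ be $0$ in one SSP and $1$ in the other. The two values of $\pi$ are $0$ and $1$.

A trajectory of $\mu$ reaches $k$ with probability $1/k$. For $n\le k/2$, the two datasets can therefore be coupled to agree with probability at least $1/2$. When they agree, any estimate is at distance at least $1/2$ from one of the two values. ∎
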